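# A simple 9-light algorithm for Local-Connectivity ATSP on graphs with zero-one edge weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Local-Connectivity ATSP is a relaxation of the Asymmetric Traveling Salesman Problem introduced by Svensson, who showed that a light algorithm for it yields an approximation algorithm for ATSP. Tarnawski (2016) gave a 42-light algorithm for directed graphs whose edge weights are 0 or 1. We give a short proof of this theorem, with 9 in place of 42. The proof uses only the max-flow min-cut theorem and the integrality of circulations. Its main step is a greedy pass over the vertices, which moves the tails of all edges of weight 1 into a small set and keeps at least a third of the flow across every cut.

## Contents

1. Introduction
2. Preliminaries
3. Our results
4. Graphs whose 1-edges have few tails
5. The general case
6. Further directions

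## 1 Introduction

The Asymmetric Traveling Salesman Problem (ATSP) asks for a cheapest closed walk through all vertices of a directed graph with nonnegative edge weights. Algorithms for it are usually measured against a linear program, the Held-Karp relaxation. This section is informal, and the definitions follow in Section 2.

Svensson [Sve15] obtained a constant approximation factor for unweighted graphs by way of an auxiliary problem, Local-Connectivity ATSP. Here one first divides the value of the relaxation among the vertices as budgets. A partition of the vertices is then revealed, and one must find an Eulerian multiset of edges that leaves every class. An algorithm is *$\alpha$-light* if each connected component of its output costs at most $\alpha$ times the budget of its vertices. Svensson proved that an $\alpha$-light algorithm gives an $\mathcal O(\alpha)$-approximation for ATSP, and he found a 3-light algorithm for unweighted graphs.

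The main theorem of Tarnawski's thesis [Tar16] is a 42-light algorithm for graphs with weights 0 and 1. Its proof takes a cycle cover, sorts the boundary edges of each cycle into groups, and builds two successive auxiliary graphs. It rounds the flow between the cycles, controls the resulting errors by prefix sums, rounds again inside each cycle, and finally adds repair paths. Svensson, Tarnawski and Végh [STV18] gave a 100-light algorithm for any two edge weights. They channel the flow of the expensive edges to a few *terminals*, whose number they bound by analyzing the cuts of a lexicographically extremal flow. They then round in a graph with two copies of each vertex, using a further auxiliary graph inside each class of the partition.

Constant factors are now known for arbitrary weights. The first, due to Svensson, Tarnawski and Végh [STV20], was improved by Traub and Vygen [TV22, TV25], by Vygen [Vyg26], and by Hajiaghayi and Yun [HY26], who reach about 12.26. These guarantees are relative to the relaxation, and a tour is a solution of Local-Connectivity ATSP with a single component. So the results from [TV22] onwards also imply Tarnawski's theorem. That route is much longer: it passes through laminar dual solutions, a recursive reduction to vertebrate pairs, witness flows, and Svensson's algorithm itself.

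In this paper we give a direct and short proof, which also lowers the lightness to 9 (Theorem 3.1). The algorithm replaces flow-carrying paths by single edges, does so a second time, and rounds once. It needs no cycle cover, no two-copy graph and no repair paths.

Several ideas come from earlier work. The contraction of cycles of weight 0 is from [Tar16]. Paying for expensive edges at a few terminals is the idea of [STV18], which is the work closest to ours. Lemma 4.1 is a version of Svensson's degree bound [Sve15, inequality (4.1)], and it follows his plan of forcing one unit of flow per class to survive the rounding (see also [STV20, Theorem 4.1]). We shorten that argument by taking this unit to be a flow out of a single vertex. Our main contribution is the pair of Lemmas 5.1 and 5.2. The first finds the terminals greedily while using only half of the flow on each edge of weight 0. The second shows that the unused half keeps all cuts large.

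Section 2 collects definitions and two standard operations on circulations. Section 3 states the results and removes cycles of weight 0. Section 4 treats graphs in which the edges of weight 1 have few distinct tails, and Section 5 reduces the general zero-one case to that one. Section 6 lists two questions.

## 2 Preliminaries

### 2.1 Graphs and flows

Let $G=(V,E,w)$ be a strongly connected digraph with $w:E\to\{0,1\}$. Parallel edges are allowed and loops are discarded. We speak of *0-edges* and *1-edges*, and denote their sets by $E_0$ and $E_1$. We also use the following notation:

- $\delta^+(S)$ and $\delta^-(S)$ are the sets of edges leaving and entering $S\subseteq V$, and $\delta(S)$ is their union;
- a subscript selects the edges of one weight, so $\delta_1^+(v)$ is the set of 1-edges with tail $v$;
- $f(B)=\sum_{b\in B}f(b)$ for a function $f$ and a set or multiset $B$, and $w(x)=\sum_e w(e)x_e=x(E_1)$ for $x:E\to\mathbb R_+$.

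A *circulation* is a vector $x:E\to\mathbb R_+$ with $x(\delta^+(v))=x(\delta^-(v))$ for all $v$. It satisfies $x(\delta(S))=2x(\delta^+(S))$ for all $S\subseteq V$. A multiset of edges is *Eulerian* if its vector of multiplicities is a circulation. A *tour* is an Eulerian multiset $F$ such that $(V,F)$ is connected. Edges of a multiset are always counted with multiplicity, and all input numbers are rational.

### 2.2 Shortcutting and rounding circulations

A *packing* in a circulation $x$ is a family of walks $P$ with *amounts* $\lambda_P>0$ whose *load* $\ell=\sum_P\lambda_P\chi_P$ satisfies $\ell\le x$. Here $\chi_P(e)$ is the number of times $P$ uses $e$.

To *shortcut* a packing, subtract $\ell$ from $x$. Then, for each walk $P$ that is not closed, add a new edge with flow $\lambda_P$ from the first vertex of $P$ to the last. The result is again a circulation. Conversely, an Eulerian multiset in the new graph becomes an Eulerian multiset in the old one when each new edge is *expanded* into its walk.

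The integrality theorem for circulations [Sch03, Chapter 11] says that, given a circulation $x$, one can find in polynomial time an integral circulation $z$ with $\lfloor x_e\rfloor\le z_e\le\lceil x_e\rceil$ for all $e$. We use it in the following standard form.

**Fact 2.1.** *Let $x$ be a circulation, and let the edges be partitioned into groups so that the edges of each group have a common tail. One can find in polynomial time an Eulerian multiset $F$ with $\lfloor x(C)\rfloor\le|F\cap C|\le\lceil x(C)\rceil$ for every group $C$.*

*Proof.* For a group $C$ with tail $v$, make the edges of $C$ start at a new vertex $v_C$, and add an edge $(v,v_C)$ with flow $x(C)$. Round this circulation and contract the added edges. □

### 2.3 The Held-Karp relaxation and Local-Connectivity ATSP

**Definition 2.2.** *A* Held-Karp solution *is a circulation $x$ with $x(\delta^+(S))\ge1$ for all $\emptyset\ne S\subsetneq V$. The* Held-Karp relaxation *minimizes $w(x)$ over these vectors.*

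We write $x^\star$ for an optimum solution, which can be computed in polynomial time. The *integrality gap* on a class of graphs is the least $\rho$ such that every graph in the class has a tour of weight at most $\rho\cdot w(x^\star)$.

**Definition 2.3** ([Sve15], in the form of [Tar16])**.** *An algorithm for* Local-Connectivity ATSP *works in two stages.*

1. *Given $G$ and $x^\star$, it outputs $\mathrm{lb}:V\to\mathbb R_+$ with $\mathrm{lb}(V)\le w(x^\star)$.*
2. *It then receives a partition of $V$ into nonempty sets $V_1,\dots,V_k$, where $k\ge2$. It outputs an Eulerian multiset $F$ that contains an edge of $\delta^+(V_i)$ for every $i$.*

*The algorithm is* $\alpha$-light *if it runs in polynomial time and every connected component $K$ of $(V,F)$ satisfies $w(E(K))\le\alpha\cdot\mathrm{lb}(V(K))$.*

The link with ATSP is Svensson's reduction [Sve15, Theorem 5.1 and Remark 3.1], also stated as [STV18, Theorem 1.2]. It plays no part in the proof of Theorem 3.1.

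**Theorem 2.4.** *Suppose that Local-Connectivity ATSP has an $\alpha$-light algorithm on a class of graphs. Then the integrality gap on that class is at most $5\alpha$. Moreover, for every fixed $\varepsilon>0$, a tour of weight at most $(9+\varepsilon)\alpha\cdot w(x^\star)$ can be found in polynomial time on that class.*

## 3 Our results

Our main theorem is [Tar16, Theorem 3.1] with a smaller constant.

**Theorem 3.1.** *Local-Connectivity ATSP has a 9-light algorithm on strongly connected digraphs with edge weights in $\{0,1\}$.*

Taking $\alpha=9$ in Theorem 2.4 gives the consequence drawn in [Tar16, Theorem 3.2], where the constants are $210$ and $378+\varepsilon$.

**Theorem 3.2.** *On strongly connected digraphs with edge weights in $\{0,1\}$, the Held-Karp relaxation has integrality gap at most $45$. For every fixed $\varepsilon>0$, a tour of weight at most $(81+\varepsilon)\,w(x^\star)$ can be found in polynomial time on these graphs.*

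The bounds of Theorem 3.2 are weaker than those now known for arbitrary weights. We record them to show that both results of the thesis are recovered.

Here is the idea behind Theorem 3.1. Rounding adds at most two 1-edges at each vertex that is the tail of a 1-edge. The budgets can cover this if there are only $\mathcal O(w(x^\star))$ such tails. To arrange that, we slide the tails backwards along 0-edges, which costs nothing, until they pile up. At least one unit of flow enters every vertex, so they can get stuck only where a constant amount of flow on 1-edges starts or ends.

We prove the theorem in a slightly more general setting:

- $x^\star$ is replaced by an arbitrary Held-Karp solution $x$;
- $V_1,\dots,V_k$ are pairwise disjoint nonempty proper subsets of $V$, which need not cover $V$.

**Step 3.1.** *Reduce to the case where $|V|\ge2$ and $(V,E_0)$ is acyclic.*

Call the strongly connected components of $(V,E_0)$ *blocks*, and choose a representative in each. For every vertex, take a path of 0-edges to its representative and another one back. These paths form an Eulerian multiset $W$ of weight 0 whose components are the blocks. If there is just one block, output $\mathrm{lb}=0$ and $F=W$.

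Otherwise contract the blocks. The 0-edges become acyclic, and $x$ induces a Held-Karp solution of weight at most $w(x)$. Compute $\mathrm{lb}$ for the contracted graph and give the budget of each block to its representative. The other vertices get budget 0.

When the sets $V_i$ arrive, $W$ already leaves those that split a block. The others are unions of blocks, so we can run the second stage for them in the contracted graph. Extend each edge of its output at both ends, by 0-edges inside the blocks, to a walk between representatives. Then add $W$. The result is Eulerian and leaves every $V_i$. Its components correspond to those of the contracted solution and have the same weights and budgets.

## 4 Graphs whose 1-edges have few tails

The next lemma holds for every graph with zero-one weights. When the 1-edges have only $\mathcal O(w(y))$ distinct tails, the budgets can absorb its additive error.

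**Lemma 4.1.** *Let $y$ be a Held-Karp solution and let $V_1,\dots,V_k$ be pairwise disjoint nonempty proper subsets of $V$. One can find in polynomial time an Eulerian multiset $F$ that leaves every $V_i$ and satisfies*
$$|F\cap\delta_1^+(v)|\le\lceil y(\delta_1^+(v))\rceil+1\qquad\text{for all }v\in V.$$

*Proof.* Choose any $r_i\in V_i$. Every set $S$ with $r_i\in S\subseteq V_i$ has $y(\delta^+(S))\ge1$. By the max-flow min-cut theorem, one unit of flow can be sent from $r_i$ to $V\setminus V_i$ within the capacities $y$. Decompose it into at most $|E|$ simple paths of total amount 1, discarding cycles and stopping each path at its first vertex outside $V_i$. All edges of these paths have their tails in $V_i$. Paths for different $i$ therefore share no edge, and together they form a packing in $y$.

Shortcut this packing. At each vertex, form one group from the old outgoing 0-edges and one from the old outgoing 1-edges. At $r_i$ the new edges form a third group, whose flow is exactly 1. Fact 2.1 gives an Eulerian multiset with at most $\lceil y(\delta_1^+(v))\rceil$ old 1-edges out of each $v$, and exactly one new edge out of each $r_i$.

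Obtain $F$ by expanding these new edges into paths $Q_1,\dots,Q_k$. The path $Q_i$ leaves $V_i$. It is simple and its edges have their tails in $V_i$, so the $k$ paths together add at most one edge out of any vertex. □

## 5 The general case

Let $G$ be as in Step 3.1, with a Held-Karp solution $x$. A *route* is a walk consisting of any number of 0-edges, possibly none, followed by a single 1-edge. We will pack all the flow on 1-edges into routes that start in a small set $T$ of *terminals*.

**Step 5.1.** *Set $T=\emptyset$, and make each 1-edge $e$ with $x_e>0$ a route of amount $x_e$. Process the vertices in an order in which the head of every 0-edge precedes its tail. On reaching $v$, let $d(v)$ be the total amount of the routes that currently start at $v$.*

- *If $d(v)\le\frac12x(\delta_0^-(v))$, prepend to each of these routes a 0-edge entering $v$. Split routes as needed, so that each such edge $e$ receives a total amount of at most $x_e/2$.*
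- *Otherwise add $v$ to $T$ and leave these routes unchanged.*

In the first case we fill the entering edges one after another, and split a route only when an edge becomes full. Each 0-edge causes at most one split. Hence there are never more than $|E|$ routes, and the step takes polynomial time.

**Lemma 5.1.** *The final routes all start in $T$ and have total amount $w(x)$. Their load $\ell$ satisfies $\ell_e=x_e$ on 1-edges and $\ell_e\le x_e/2$ on 0-edges. Moreover, $|T|\le3w(x)$.*

*Proof.* The total amount and the load on 1-edges never change. A 0-edge receives load only when its head is processed. The start of a route moves only to vertices not yet processed, and stays at a processed vertex only if that vertex joins $T$. So all routes end up starting in $T$, and $\sum_{t\in T}d(t)=w(x)$.

Every $t\in T$ satisfies
$$1\le x(\delta_0^-(t))+x(\delta_1^-(t))<2d(t)+x(\delta_1^-(t)).$$
Summing over $T$ gives $|T|\le2w(x)+w(x)$. □

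**Step 5.2.** *Shortcut the routes and give the new edges weight 1. Delete the old 1-edges, which have no flow left. Call the resulting graph $G'$ and the resulting circulation $x'$, and put $y=3x'$.*

The graph $G'$ has vertex set $V$, all its 1-edges have their tails in $T$, and $w(y)\le3w(x)$. Shortcutting may reduce the flow across a cut. But this happens only when routes cross the cut on 0-edges, and those edges keep at least half of their flow.

**Lemma 5.2.** *The circulation $y$ is a Held-Karp solution in $G'$.*

*Proof.* Fix $\emptyset\ne S\subsetneq V$. For a route $P$, let $c_P$ be the number of its edges in $\delta(S)$, and let $j_P$ be the number of 0-edges among them. Let $c'_P$ be 1 if exactly one end of $P$ lies in $S$, and 0 otherwise. We claim that
$$c_P-c'_P\le2j_P.$$
If $j_P\ge1$, this follows from $c_P\le j_P+1$. If $j_P=0$, only the last edge of $P$ can cross the cut, so $c_P=c'_P$.

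Every 0-edge has $\ell_e\le x_e-\ell_e=x'_e$ by Lemma 5.1. Therefore
$$x(\delta(S))-x'(\delta(S))=\sum_P\lambda_P(c_P-c'_P)\le2\sum_P\lambda_Pj_P=2\ell(\delta_0(S))\le2x'(\delta(S)).$$
Thus $y(\delta(S))\ge x(\delta(S))$. Both vectors are circulations, so $y(\delta^+(S))\ge x(\delta^+(S))\ge1$. □

**Step 5.3.** *Output the budgets*
$$\mathrm{lb}(v)=\begin{cases}\frac19\bigl(y(\delta_1^+(v))+2\bigr)&\text{if }v\in T,\\[2pt]0&\text{otherwise.}\end{cases}$$

Nothing so far has depended on the sets $V_i$. By Lemma 5.1,
$$\mathrm{lb}(V)=\frac{w(y)+2|T|}{9}\le\frac{3w(x)+6w(x)}{9}=w(x).$$

**Step 5.4.** *Given $V_1,\dots,V_k$, apply Lemma 4.1 to $G'$ and $y$ to get a multiset $F'$. Expand every 1-edge of $F'$ into its route, and output the resulting multiset $F$ of edges of $G$.*

The multiset $F$ is Eulerian. It leaves each $V_i$, because an edge of $F'$ leaving $V_i$ becomes a walk from $V_i$ to its complement.

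It remains to check lightness. Each vertex $v$ is the tail of at most $9\,\mathrm{lb}(v)$ of the 1-edges of $F'$. For $v\in T$ this follows from Lemma 4.1, and for $v\notin T$ there are no such edges in $G'$. Each of these edges expands into a walk of weight exactly 1 that starts at $v$, and so lies in the component of $(V,F)$ containing $v$. All other edges of $F$ have weight 0. Hence every component $K$ of $(V,F)$ satisfies
$$w(E(K))=\sum_{v\in V(K)}|F'\cap\delta_1^+(v)|\le9\,\mathrm{lb}(V(K)).$$
All steps run in polynomial time, and Theorem 3.1 is proved. □

## 6 Further directions

We do not know the best possible lightness for zero-one weights. Our constant is $3+2\cdot3$: the first term restores the cuts, and the second pays for two extra edges at each terminal. Can a better choice of routes lower it substantially?

The greedy pass also depends on the acyclicity of the 0-edges, which we obtained by contraction. If the cheaper of two weights is positive, that contraction is no longer free. It would be interesting to find an equally short proof of the two-weight theorem of [STV18].
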